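# Radial steps find exact local minimizers in nonconvex composite penalty regularized empirical risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Capped-ℓ₁ overlapping group lasso and related nonconvex composite penalties have both convex and concave kinks. Existing methods for them guarantee stationarity of a surrogate, a weak form of criticality, or a property of limit points. We show that rescaling the iterate by $1\pm\tau$ gives much more. With this step, multi-stage convex relaxation reaches an *exact local minimizer* of the original objective after at most $1+256N^2$ convex problems, where $N$ is the risk of the zero model divided by the smallest cap. The bound holds for least squares, logistic and smoothed hinge losses, for every design matrix, dimension and overlap pattern. For general concave penalties and smooth nonconvex losses, we give an incremental proximal average method that finds approximate local minimizers with optimal gradient complexity. Finally, we classify all nonnegative nonconvex piecewise linear penalties for least squares. Local minimization is pseudo-polynomial and CLS-hard for the folded concave ones, and strongly NP-hard for all others.

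**Keywords** Empirical risk minimization · Nonconvex composite regularizer · Local minimizer · Proximal average · Incremental gradient

## 1 Introduction

In empirical risk minimization (ERM), structured sparsity is usually imposed by a sum of simple terms that share variables, such as norms of overlapping groups or differences along the edges of a graph. Convex terms also shrink large coefficients, so each term is often passed through a concave function such as capped-ℓ₁ or MCP. Global minimization is then strongly NP-hard even without overlaps (Chen et al. 2017). The natural goal is a local minimizer.

Proximal average (PA) replaces the proximal map of the penalty by the average of the maps of its terms (Yu 2013). Zhong and Kwok (2014) applied it to nonconvex penalties, and Cheung and Lou (2017) combined it with incremental gradients. The latter authors obtain rates for convex penalties. For nonconvex penalties, their Theorem 3 gives asymptotic stationarity of the PA surrogate, with no rate and no statement about the original objective.

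Other approaches leave the same gap. Multi-stage convex relaxation (Zhang 2010) has fast guarantees under statistical conditions on the design, but in general its fixed points need not be local minimizers. Stochastic proximal methods (Metel and Takeda 2019; Xu et al. 2019) need the global proximal map of the whole penalty. The splitting theory of Atenas and Solodov (2026) assumes Clarke regularity, which capped-ℓ₁ lacks. Pang et al. (2017) reach directional stationarity by enumerating or sampling the nearly active pieces, and $K$ capped terms can have $2^K$ of these. Recent methods for this task (Feng and Yuan 2026; Greenstein and Hallak 2026; Le Thi et al. 2026) give, to our knowledge, no polynomial bound.

There are also reasons to expect hardness. Approaching an approximately stationary point of a Lipschitz function can take exponentially many queries (Kornowski and Shamir 2022). Testing local minimality of a piecewise affine function is co-NP-hard (Tian and So 2025).

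We show that sparsity penalties escape these obstacles. Along the ray through the iterate, every norm in the penalty is linear. The convex kinks are therefore invisible on this ray, while every nearby concave kink is crossed. A single second difference thus controls the local nonconvexity of the penalty in all directions. This has three consequences.

1. For capped penalties, an exact local minimizer costs a number of convex problems that is independent of accuracy, dimension and conditioning (Theorem 1). This covers both nonconvex penalties in the experiments of Cheung and Lou.
2. For general concave penalties, an incremental PA method finds approximate local minimizers of the original objective with $O(n+\sqrt n\,L\Delta/\epsilon^2)$ gradients (Theorem 3).
3. Among nonconvex piecewise linear penalties, the folded concave ones are exactly the tractable ones, in the sense of Theorem 4.

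Two earlier ideas are close to ours. Second-order conditions are known to exclude certain magnitudes at exact local minimizers (Nikolova 2005; Chen et al. 2010; Zeng and Wu 2018). For separable penalties, a gap in the magnitudes of the iterates limits how often the support changes (Lu 2014; Bian and Chen 2020). We obtain such a gap algorithmically for arbitrarily overlapping terms, where no thresholding operator is available.

Section 2 fixes notation and assumptions, and Sect. 3 recalls the tools we use. Section 4 treats capped penalties and Sect. 5 general concave ones. Section 6 gives the classification and Sect. 7 concludes. The theorems are proved in the Appendix.

## 2 Preliminaries

**Notation** The norm $\|\cdot\|$ is Euclidean, $a_+=\max\{a,0\}$, and $\rho'$ is the right derivative of $\rho$. The directional derivative of $F$ is $F'(x;v)$. We write $P^\eta_g(x)=\arg\min_z\{g(z)+\|z-x\|^2/(2\eta)\}$.

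We study

$$\min_{x\in\mathbb R^d}F(x)=l(x)+r(x)=\frac1n\sum_{i=1}^n l_i(x)+\sum_{k=1}^K\alpha_k\rho_k(h_k(x)),\tag{1}$$

where $\alpha_k>0$ and $\sum_k\alpha_k=1$. The initial point is $x^0$, and $\Delta$ is a finite upper bound on $F(x^0)-\inf F$.

**Composite penalty** The first assumption is in force unless stated otherwise.

**Assumption 1** Each $h_k:\mathbb R^d\to[0,\infty)$ is convex, with $h_k(sx)=sh_k(x)$ for $s\ge0$. Each $\rho_k$ is concave, nondecreasing and Lipschitz on $[0,\infty)$, with $\rho_k(0)=0$.

**Loss function** Section 4 needs smoothness only along rays.

**Assumption 2** The loss $l$ is convex. There is $C>0$ such that, whenever $F(x)\le F(x^0)$ and $0\le\tau\le\frac12$,

$$l((1+\tau)x)+l((1-\tau)x)-2l(x)\le C\tau^2 .$$

Section 5 allows nonconvex losses and uses the following instead.

**Assumption 3** Each $\nabla l_i$ is $L$-Lipschitz. Each $h_k$ is $M$-Lipschitz, and its values and proximal maps are available. Each $\rho_k$ is 1-Lipschitz, and $\rho_k'$ is $(1/\theta)$-Lipschitz on $[0,\theta)$ for a common $\theta>0$.

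**Definition 1** A point $x$ is a *$(\delta,\epsilon)$-local minimizer* if $F(x)\le F(z)+\epsilon\delta$ whenever $\|z-x\|\le\delta$.

Such a point is close to an approximately directionally stationary point of $F$ itself. To see this, let $y$ minimize $F+2\epsilon\|\cdot-x\|$ over the ball of radius $\delta$ around $x$. Then $2\epsilon\|y-x\|\le F(x)-F(y)\le\epsilon\delta$. So $y$ is interior to the ball, and

$$\|y-x\|\le\delta/2,\qquad F'(y;v)\ge-2\epsilon\|v\|\quad\text{for all }v.\tag{2}$$

## 3 Overview of convex relaxation, PA and incremental gradients

### 3.1 Multi-stage convex relaxation

At a point $x$, this scheme replaces $r$ by

$$r_x(z)=\sum_k\alpha_k\big[\rho_k(h_k(x))+\rho_k'(h_k(x))\,(h_k(z)-h_k(x))\big].\tag{3}$$

The function $r_x$ is convex, $r_x\ge r$, and $r_x(x)=r(x)$.

### 3.2 Proximal average

**Lemma 1** (Yu 2013) *Let $g=\sum_k\alpha_kg_k$ with each $g_k$ convex and $M$-Lipschitz, and let $\eta>0$. There is a convex $\hat g$ with $P^\eta_{\hat g}=\sum_k\alpha_kP^\eta_{g_k}$ and $0\le g-\hat g\le\eta M^2/2$.*

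**Lemma 2** (Beck 2017, Theorem 10.42) *Let $\Phi=f+\hat g$, where $\hat g$ is convex and $f$ is $(1/\gamma)$-strongly convex with $(1/\eta)$-Lipschitz gradient. After $j$ evaluations of $\nabla f$ and $P^\eta_{\hat g}$, the accelerated proximal gradient method satisfies*

$$\Phi(z^j)-\Phi(z^*)\le\big(1-\sqrt{\eta/\gamma}\big)^j\Big(\Phi(z^0)-\Phi(z^*)+\tfrac1{2\gamma}\|z^0-z^*\|^2\Big),$$

*where $z^*$ minimizes $\Phi$.*

We call one evaluation of $P^\eta_{\hat g}$ a *PA step*.

### 3.3 Incremental gradients

We use the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018). Let $b=\lceil\sqrt n\rceil$. If $b$ divides $t$, set $G^t=\nabla l(x^t)$. Otherwise draw $b$ independent uniform indices $I_t$ and set

$$G^t=G^{t-1}+\frac1b\sum_{i\in I_t}\big(\nabla l_i(x^t)-\nabla l_i(x^{t-1})\big).\tag{4}$$

Between resets, the error $e^t=G^t-\nabla l(x^t)$ is a martingale. Its increments have second moment at most $(L^2/b)\,\mathbb E\|x^t-x^{t-1}\|^2$, and each increment affects fewer than $b$ errors. Hence

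$$\sum_{t<T}\mathbb E\|e^t\|^2\le L^2\sum_{t<T}\mathbb E\|x^{t+1}-x^t\|^2.\tag{5}$$

## 4 Exact local minimizers for ERM with capped composite penalty

### 4.1 Capped overlapping group lasso and graph-guided fused lasso

A piecewise linear $\rho_k$ has the form $ct+\sum_j\lambda_j\min\{t,\theta_j\}$ with $c\ge0$ and $\lambda_j,\theta_j>0$. After rescaling and renumbering the $h_k$, problem (1) becomes

$$F(x)=l(x)+h_0(x)+\sum_{k=1}^Kp_k\min\{h_k(x),1\},\tag{6}$$

where $h_0$ is also convex, nonnegative and positively homogeneous. We call $p_k>0$ the *cap* of term $k$ and put $p=\min_kp_k$.

The penalties $\lambda\sum_k\min\{\|x_{g_k}\|,\theta\}$ and $\lambda\sum_{\{i,j\}\in E}\min\{|x_i-x_j|,\theta\}$ have this form with $p=\lambda\theta$.

### 4.2 Multi-stage convex relaxation with radial steps

Let $S(x)=\{k\ge1:h_k(x)\ge1\}$. For $S\subseteq\{1,\dots,K\}$, define the convex function

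$$Q_S=l+h_0+\sum_{k\notin S}p_kh_k+\sum_{k\in S}p_k .$$

Comparing term by term gives

$$Q_S(z)-F(z)=\sum_{k\in S\triangle S(z)}p_k\,|h_k(z)-1|\ \ge0.\tag{7}$$

The classical scheme consists of steps 1, 3 and 4 below. Step 2 is new.

> **Algorithm 1** (RadialMS)
>
> **Input:** $x=x^0$, accuracy $\epsilon\ge0$, and $\tau=\min\{\frac12,\frac p{4C}\}$. Repeat the following stage.
>
> 1. Set $S=S(x)$. Find $z$ with $Q_S(z)\le\min\{Q_S(x),\ \inf Q_S+\epsilon\}$.
> 2. If $|h_k(z)-1|\le\tau/3$ for some $k\ge1$, let $x$ be whichever of $(1\pm\tau)z$ has smaller $F$.
> 3. Otherwise, if $S(z)\ne S$, set $x=z$.
> 4. Otherwise, return $z$.

The choice $\epsilon=0$ presupposes that the convex problems attain their minima.

### 4.3 Analysis of RadialMS

**Theorem 1** *Under Assumption 2, for every $\epsilon\ge0$, Algorithm 1 stops after at most*

$$1+\frac{16\Delta}{p}\max\Big\{1,\frac{2C}p\Big\}$$

*stages. Its output $z$ satisfies $F(z)\le F(x^0)$ and*

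$$F(z)\le F(x)+\epsilon\quad\text{for all }x\in U=\{x:\ |h_k(x)-h_k(z)|\le\tau/3,\ k=1,\dots,K\}.$$

*For $\epsilon=0$, the output is an exact local minimizer of $F$.*

**Corollary 1**

*(i) Let $l$ be the least squares, logistic or smoothed hinge risk of a linear model. Let $F(x^0)\le F(0)$ and $N=F(0)/p>0$. Then Assumption 2 holds with $C=8F(0)$, and there are at most $1+256N^2$ stages.*

*(ii) In Theorem 1, let $l$ be $\mu$-strongly convex and let $h_1,\dots,h_K$ be $M$-Lipschitz. Run Algorithm 1 at the fixed accuracy $\epsilon_0=\mu\tau^2/(32M^2)$. Then the exact minimizer of the last $Q_S$ is a strict local minimizer of $F$.*

If the common threshold may be moved slightly, neither homogeneity nor Assumption 2 is needed.

**Theorem 2** *Let $f$ be proper and convex, and let $h_1,\dots,h_K$ be arbitrary finite nonnegative convex functions. Suppose that each $f+\sum_{k\notin S}p_kh_k$ attains its minimum. Put $\bar p=\sum_kp_k$, and let $0<\delta\le1$. By solving at most $2+64(\bar p/p)^2/\delta$ of these convex problems, one finds $s\in[1-\delta,1+\delta]$ and an exact local minimizer of*

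$$F_s=f+\sum_kp_k\min\{h_k,s\}.$$

### 4.4 Discussion

*Remark 1* The bound in Corollary 1(i) does not involve $d$, $K$, the design matrix or the $h_k$. For least squares with noise variance $\sigma^2$ and the usual calibration $p\asymp\sigma^2\log K/n$, one has $N=O(n)$ at bounded signal-to-noise ratio.

*Remark 2* Cheung and Lou (2017, Sect. 5.4) note that rates of the convex type are generally unavailable for nonconvex problems. For capped penalties, every such rate carries over to local minimization. Suppose a convex solver reaches accuracy $\epsilon$ at cost $\mathcal T(\epsilon)$. The nonconvex problem then costs $\mathcal T(\epsilon)$ times a factor independent of $\epsilon$. Under strong convexity it costs $\mathcal T(\epsilon)$ plus a term independent of $\epsilon$.

*Remark 3* Theorem 2 covers nonsmooth losses, constraints, offsets and truncated losses. With equal caps it uses $O(K^2/\delta)$ convex problems.

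## 5 Incremental proximal average for general concave composite penalties

### 5.1 Examples

After absorbing the regularization weight into $h_k$, Assumption 3 covers capped-ℓ₁, MCP, SCAD and the log-sum penalty. They may be mixed, and applied to any group norms or linear contrasts. Beyond $\theta$, each $\rho_k$ may have infinitely many kinks.

### 5.2 Related work

If every $\rho_k$ has a Lipschitz derivative, then $F$ is weakly convex, and guarantees like (2) are known (Davis and Drusvyatskiy 2019). One concave kink destroys weak convexity. Our outer loop follows the variance-reduced proximal scheme of Xu et al. (2019). We replace their global proximal map of $r$ by a routine built from PA steps and radial steps.

### 5.3 Incremental PA with radial steps

Define the radial second difference

$$D_\tau(x)=2r(x)-r((1+\tau)x)-r((1-\tau)x).$$

This one number bounds the error of the convex model (3) on a whole ball.

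**Lemma 3** *Under Assumption 3, let $0<\tau\le1$ and $\|z-x\|\le\tau\theta/(2M)$. Then*

$$0\le r_x(z)-r(z)\le D_\tau(x)+\theta\tau^2/8 .$$

*Proof* Fix $k$ and put $a=h_k(x)$ and $a'=h_k(z)$, so that $|a'-a|\le\tau\theta/2$. The function $B(t)=\rho_k(a)+\rho_k'(a)(t-a)-\rho_k(t)$ is convex and nonnegative. Term $k$ of $r_x(z)-r(z)$ is $\alpha_kB(a')$. By homogeneity, term $k$ of $D_\tau(x)$ is $\alpha_k[B((1-\tau)a)+B((1+\tau)a)]\ge0$.

If $a\ge\theta/2$, then $a'$ lies between $(1-\tau)a$ and $(1+\tau)a$. Hence $B(a')\le B((1-\tau)a)+B((1+\tau)a)$. If $a<\theta/2$, then $a,a'\in[0,\theta)$, and $B(a')\le(a'-a)^2/(2\theta)\le\theta\tau^2/8$. Summing over $k$ proves the lemma. □

Let $\gamma=1/(5L)$. At a point $x$, set

$$\kappa(x)=20\Big(1+\frac{M^2\|x\|^2}{\theta^2}\Big)+\frac{M^2}{L\theta},\qquad \delta=\frac{\epsilon}{8L\kappa(x)},\qquad\tau=\frac{2M\delta}\theta,\qquad\zeta=\frac{\epsilon\delta}{32}.\tag{8}$$

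> **Algorithm 2** (RadialPA)
>
> For $t=0,\dots,T-1$:
>
> 1. Compute $G^t$ as in Sect. 3.3. Set $w=x^t-\gamma G^t$ and $x=x^t$. Write $V=r+\|\cdot-w\|^2/(2\gamma)$.
> 2. Compute the parameters (8) at $x$. Write $V_x=r_x+\|\cdot-w\|^2/(2\gamma)$.
> 3. By accelerated PA steps, find $z$ with $V_x(z)\le\min V_x+\zeta$.
> 4. Let $x'$ minimize $V$ among $z$, $(1+\tau)x$ and $(1-\tau)x$.
> 5. If $V(x')<V(x)-\zeta$, set $x=x'$ and go to step 2. Otherwise set $x^{t+1}=x$.
>
> Return a uniformly random one of $x^1,\dots,x^T$.

### 5.4 Analysis of RadialPA

**Theorem 3** *Let Assumption 3 hold, let $0<\epsilon\le\min\{M,\sqrt{L\Delta}\}$, and set $T=\lceil1200L\Delta/\epsilon^2\rceil$. Algorithm 2 evaluates*

$$O\big(n+\sqrt n\,L\Delta/\epsilon^2\big)$$

*component gradients. Let $\kappa$ be the largest value of $\kappa(x)$ during the run. With probability at least $2/3$, all of the following hold.*

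*(i) The output is a $(\delta,\epsilon)$-local minimizer of $F$ for some $\delta\in[\epsilon/(8L\kappa),\ \epsilon/(160L)]$. In particular, (2) holds.*

*(ii) The number of PA steps is $O\big(\kappa^{3/2}LM\Delta\,\epsilon^{-3}\log(\kappa M/\epsilon)\big)$.*

*(iii) Every point $x$ in step 2 has norm at most $\|x^0\|+O(\Delta/\epsilon+M/L)$.*

By (iii), both counts are polynomial and independent of $d$ and $K$, with no boundedness assumption. For bounded iterates, the count in (ii) is $\tilde O(\epsilon^{-3})$. The gradient count matches the lower bound for smooth finite sums with no penalty (Fang et al. 2018 under mean-square smoothness; Peng et al. 2026 under individual smoothness).

## 6 Which penalties admit efficient local minimization

Fix a continuous, nonconvex, piecewise linear $\varphi:\mathbb R\to[0,\infty)$ with finitely many pieces and rational coefficients. Call $\varphi$ *folded concave* if it is concave on $(-\infty,0]$ and on $[0,\infty)$. Let $\mathrm{LM}(\varphi)$ be the problem of finding, for rational $A,y,d_1,\dots,d_K$, an exact local minimizer of

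$$\tfrac12\|Ax-y\|^2+\sum_k\varphi(d_k^Tx).$$

**Theorem 4**

*(a) If $\varphi$ is folded concave, $\mathrm{LM}(\varphi)$ is solvable in time polynomial in the input length and $\|y\|$.*

*(b) If $\varphi$ is folded concave, $\mathrm{LM}(\varphi)$ is CLS-hard.*

*(c) If $\varphi$ is not folded concave, $\mathrm{LM}(\varphi)$ is NP-hard, even when all numerators and denominators in the input are polynomially bounded.*

In (a), the matrix $A$ and the vectors $d_k$ enter only through their bit length, so they may be exponentially ill conditioned. By (b), $\|y\|$ cannot be replaced by its logarithm unless every problem in CLS is solvable in polynomial time. Part (c) applies, for example, to the ramp $\min\{1,(1-t)_+\}$ and to the quantization penalty $||t|-1|$. It also shows that the freedom to move $s$ in Theorem 2 is needed unless P = NP.

## 7 Conclusion

One radial second difference controls the local nonconvexity of a concave composite penalty, however its terms overlap. This gives exact local minimizers for capped penalties and optimal gradient complexity for general ones. Among nonconvex piecewise linear penalties, only the folded concave ones admit a pseudo-polynomial algorithm unless P = NP. Our guarantees concern local optimality and make no statistical claim. We do not know whether the exponents of $N$ and $\kappa$ are optimal.

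## Appendix: Proofs of Theorems 1–4

### Proof of Theorem 1

We show that every stage except the last lowers $F$ by at least $p\tau/8$. By (7) and step 1,

$$F(z)\le Q_S(z)\le Q_S(x)=F(x).\tag{9}$$

By induction $F(z)\le F(x^0)$, so Assumption 2 applies at $z$.

*Stages ending in step 2.* For $a\ge0$, checking the cases $a\le1$ and $a>1$ gives

$$\min\{(1+\tau)a,1\}+\min\{(1-\tau)a,1\}-2\min\{a,1\}=-(\tau a-|a-1|)_+ .$$

If $|a-1|\le\tau/3$, then $a\ge5/6$, so $\tau a-|a-1|\ge\tau/2$. The second difference of $h_0$ along the ray is zero. Therefore

$$F((1+\tau)z)+F((1-\tau)z)-2F(z)\le C\tau^2-p\tau/2\le-p\tau/4 .$$

The better of the two points has value at most $F(z)-p\tau/8\le F(x)-p\tau/8$.

*Stages ending in step 3.* Here $S\triangle S(z)$ is nonempty and every $|h_k(z)-1|$ exceeds $\tau/3$. By (7) and (9), $F(z)\le F(x)-p\tau/3$.

There are thus at most $8\Delta/(p\tau)$ stages before the last, which gives the stated bound.

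In the last stage, $S(z)=S$ and every $|h_k(z)-1|$ exceeds $\tau/3$. So $S(x)=S$ for all $x\in U$, and there

$$F(x)=Q_S(x)\ge Q_S(z)-\epsilon=F(z)-\epsilon .$$

The $h_k$ are continuous, so $U$ is a neighbourhood of $z$. □

### Proof of Corollary 1

(i) If $F(x)\le F(0)$, then $l(x)\le l(0)=F(0)$.

For $l(x)=\|Ax-y\|^2/(2n)$, the second difference is $\tau^2\|Ax\|^2/n$. Also $\|Ax\|\le\|Ax-y\|+\|y\|\le2\|y\|$. This gives $C=8F(0)$.

The other two risks are averages of terms $\ell(u)$ with $u$ linear in $x$. On $[\frac12,\frac32]$, the second derivative of $s\mapsto\ell(su)$ is at most $4\sup_vv^2\ell''(v)$ almost everywhere. For the logistic loss, $v^2\ell''(v)\le v^2e^{-|v|}\le4/e^2<2\ell(0)$. For the smoothed hinge, $\ell''$ is the indicator of $(0,1)$, so the supremum is $1=2\ell(0)$. Again $C=8F(0)$.

With $\Delta=F(0)$, the number of stages before the last is an integer at most $\max\{16N,256N^2\}$. It is zero if $16N<1$, and at most $256N^2$ otherwise.

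(ii) Let $x_S$ minimize the last $Q_S$. Strong convexity gives $\|z-x_S\|\le\sqrt{2\epsilon_0/\mu}=\tau/(4M)$. So $x_S$ is interior to $U$, where $F=Q_S$. □

### Proof of Theorem 2

Put $\Lambda=2\bar p/\delta$, $\tau=p/(4\Lambda)$ and $\Phi(x,s)=F_s(x)+\Lambda(s-1)^2/2$. Start with $s=1$ and a minimizer $x$ of $f$, so that $\Phi\le\min f+\bar p$.

In each stage, let $S=\{k:h_k(x)\ge s\}$ and replace $x$ by a minimizer of $f+\sum_{k\notin S}p_kh_k$. As in (9), this does not increase $\Phi$. There are then three cases.

- Some $k$ has $|h_k(x)-s|\le\tau/2$. Replace $s$ by the better of $s\pm\tau$. The second difference of $\min\{a,\cdot\}$ at $s$ is $-(\tau-|a-s|)_+$. So that of $\Phi(x,\cdot)$ is at most $\Lambda\tau^2-p\tau/2=-p\tau/4$, and $\Phi$ falls by at least $p\tau/8$.
- No such $k$ exists and $\{k:h_k(x)\ge s\}\ne S$. As in (7), $\Phi$ has fallen by at least $p\tau/2$.
- Otherwise stop. Near $x$, the function $F_s$ differs by a constant from the convex function that $x$ minimizes. So $x$ is a local minimizer.

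Always $s\in1+\tau\mathbb Z$. A move that raises $|s-1|$ from $a$ to $a+\tau$ adds $\Lambda\tau(a+\tau/2)$ to the quadratic and lowers $F_s(x)$ by at most $\bar p\tau$. Since $\Phi$ falls, $a+\tau/2<\delta/2$. Hence $|s-1|\le\delta\le1$ throughout, and $\Phi\ge\min f$. At most $8\bar p/(p\tau)=64(\bar p/p)^2/\delta$ stages precede the last. □

### Proof of Theorem 3

From (8) and $\epsilon\le M$ we have $\tau\le1$, $\delta\le\epsilon/(160L)$ and $\zeta=\epsilon^2/(256L\kappa(x))\le\gamma M^2/4$. Both $r$ and $r_x$ are $M$-Lipschitz. Each inner loop stays in a bounded sublevel set of $V$, on which $\zeta$ is bounded away from zero. So each inner loop terminates.

**Cost of step 3.** Up to a constant, $r_x=g=\sum_k\alpha_k\omega_kh_k$ with $\omega_k\in[0,1]$. Apply Lemma 1 with $\eta=\zeta/M^2\le\gamma$. Then apply Lemma 2 to $\Phi=\hat g+\|\cdot-w\|^2/(2\gamma)$ with $z^0=w$. Since $g$ is $M$-Lipschitz,

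$$\Phi(w)-\min\Phi\le\gamma M^2/2+\eta M^2/2\le\gamma M^2 .$$

By strong convexity, the bracket in Lemma 2 is at most $2\gamma M^2$. The gap in $\Phi$ is therefore at most $\zeta/2$ after

$$\Big\lceil\sqrt{\gamma M^2/\zeta}\,\ln(4\gamma M^2/\zeta)\Big\rceil=O\Big(\frac{\sqrt\kappa\,M}{\epsilon}\log\frac{\kappa M}\epsilon\Big)\tag{10}$$

PA steps. The PA error adds at most $\eta M^2/2=\zeta/2$.

**Exit from the inner loop.** Let $x=x^{t+1}$, with its parameters (8). The failed test for $z$ gives

$$\min V_x\ge V_x(z)-\zeta\ge V(z)-\zeta\ge V(x)-2\zeta.\tag{11}$$

The radial second difference of the quadratic in $V$ is $\tau^2\|x\|^2/\gamma$. The failed tests for $(1\pm\tau)x$ therefore give $D_\tau(x)\le2\zeta+\tau^2\|x\|^2/\gamma$. For $\|y-x\|\le\delta$, Lemma 3 and (11) yield

$$V(y)\ge V(x)-4\zeta-\tau^2\Big(\frac{\|x\|^2}\gamma+\frac\theta8\Big)\ge V(x)-4\zeta-L\kappa(x)\delta^2=V(x)-\frac{\epsilon\delta}4 .$$

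Put $s_t=\|x^{t+1}-x^t\|$. The function $F-V$ has gradient $\nabla l(y)-G^t-(y-x^t)/\gamma$ at $y$. On the same ball, its norm is at most $\|e^t\|+6Ls_t+6L\delta$, and $6L\delta\le\epsilon/4$. So $x^{t+1}$ is a $(\delta,\epsilon)$-local minimizer of $F$ whenever

$$\|e^t\|+6Ls_t\le\epsilon/2.\tag{12}$$

**Descent.** Let $Z_t$ be the sum of the values $\zeta$ over the accepted moves in iteration $t$. The inequality $V(x^{t+1})\le V(x^t)-Z_t$ reads

$$r(x^{t+1})+\langle G^t,x^{t+1}-x^t\rangle+\tfrac52Ls_t^2\le r(x^t)-Z_t .$$

Add the descent inequality for $l$, and use $\|e^t\|s_t\le\|e^t\|^2/(2L)+Ls_t^2/2$. This gives

$$F(x^{t+1})\le F(x^t)-Z_t-\tfrac32Ls_t^2+\|e^t\|^2/(2L).$$

Summing and applying (5),

$$\mathbb E\sum_{t<T}(Ls_t^2+Z_t)\le\Delta.\tag{13}$$

By (5), (13) and Minkowski's inequality, $\sum_t\mathbb E(\|e^t\|+6Ls_t)^2\le49L\Delta$. So (12) fails at the output index with probability at most $196L\Delta/(T\epsilon^2)\le1/6$. Also, the sum in (13) exceeds $6\Delta$ with probability at most $1/6$. Assume that neither event occurs. Then (i) holds.

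**Counts.** Each accepted move contributes at least $\epsilon^2/(256L\kappa)$ to $\sum_tZ_t$. Step 3 is therefore executed at most $T+1536L\kappa\Delta/\epsilon^2$ times. With (10), this proves (ii). The number of gradients is always at most $n\lceil T/b\rceil+2bT$.

For (iii), Cauchy–Schwarz gives $\sum_ts_t\le\sqrt{6T\Delta/L}=O(\Delta/\epsilon)$. The minimizer of $V_{x^{t+1}}$ is within $\gamma M$ of $w$. By (11), it is within $2\sqrt{\gamma\zeta}\le\gamma M$ of $x^{t+1}$. Hence $\|x^t-w\|\le s_t+2\gamma M$.

An inner iterate $x$ has $V(x)\le V(x^t)$, so

$$\|x-w\|^2-\|x^t-w\|^2\le2\gamma M\big(\|x-w\|+\|x^t-w\|\big).$$

Thus $\|x-w\|\le\|x^t-w\|+2\gamma M$, and $\|x-x^t\|\le2s_t+6\gamma M$. This proves (iii). □

### Proof of Theorem 4(a)

A concave function on $[0,\infty)$ that is bounded below is nondecreasing. Hence

$$\varphi(t)=\varphi(0)+\rho_+(t_+)+\rho_-((-t)_+),$$

with piecewise linear $\rho_\pm$ as in Assumption 1. After subtracting $K\varphi(0)$, the objective has the form (6). The $h_k$ are positive multiples of functions $(\pm d_j^Tx)_+$, the smallest cap depends only on $\varphi$, and $F(0)=\|y\|^2/2$.

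If $y=0$, return $0$. Otherwise run Algorithm 1 from $x^0=0$ with $\epsilon=0$. By Corollary 1(i), it has $O(1+\|y\|^4)$ stages. Each stage is a convex quadratic program that is bounded below, so it can be solved exactly in polynomial time (Kozlov et al. 1980). Its data depend only on the input and $S$, so bit lengths do not accumulate. □

For the hardness proofs, choose a concave kink $t_{-}$ and a convex kink $t_{+}$ of $\varphi$. For some $a_0>0$,

$$\varphi(t_\pm+a)=\varphi(t_\pm)+m_\pm a\pm c_\pm|a|\qquad(|a|\le a_0),\qquad c_\pm>0.\tag{14}$$

In case (c) we can take $t_+\ne0$. In case (b) we can take $t_+=0$, because a folded concave $\varphi\ge0$ with no convex kink at zero is constant.

### Proof of Theorem 4(c)

As in Ahmadi and Zhang (2022), we reduce to deciding whether a homogeneous function is nonnegative. Take a Max-Cut instance with vertices $1,\dots,\nu$, edge set $E$ and integer target $c$. For $\xi=(\xi_0,\dots,\xi_\nu)$, put

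$$H(\xi)=(2c-1)|\xi_0|-\sum_{\{i,j\}\in E}|\xi_i-\xi_j|+\nu\sum_{i=1}^\nu\big(|\xi_i+\xi_0|+|\xi_i-\xi_0|-2|\xi_0|\big).$$

The last term equals $2\nu\sum_i(|\xi_i|-|\xi_0|)_+$. So clipping each $\xi_i$ to $[-|\xi_0|,|\xi_0|]$ does not increase $H$. For fixed $\xi_0$, the function $H$ is concave on this box, with minimum $|\xi_0|(2c-1-2\,\mathrm{maxcut})$. Thus $H$ takes a negative value if and only if $\mathrm{maxcut}\ge c$.

Write $H(\xi)=\sum_js_j|e_j^T\xi|$ with signs $s_j$. Use variables $x=(\chi,\xi)$, and let $\bar x=(1,0)$. Take as penalty

$$B\varphi(t_+\chi)+\sum_j\varphi\big(t_{s_j}\chi+e_j^T\xi/c_{s_j}\big).$$

Here $B$ is the least integer with $Bc_+|t_+|\ge\sum_jc_{s_j}|t_{s_j}|$, and the weight $B$ is realized by repetition.

By (14), on a ball of inverse polynomial radius around $\bar x$ the penalty equals $a(x)+\hat H(x-\bar x)$. Here $a$ is affine and

$$\hat H(u,\xi)=Bc_+|t_+u|+\sum_js_j|c_{s_j}t_{s_j}u+e_j^T\xi|\ \ge\ H(\xi)=\hat H(0,\xi).$$

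Take the loss $\frac12\Lambda^2\|x-\bar x\|^2-a(x)$, which is a least squares loss up to a constant. The penalty minus $a$ has a polynomially bounded global Lipschitz constant. So a polynomially large integer $\Lambda$ forces every local minimizer into the interior of that ball. There, up to a constant, the objective is

$$\tfrac12\Lambda^2\|x-\bar x\|^2+\hat H(x-\bar x).$$

If $H\ge0$, this increases strictly along every ray from $\bar x$, so $\bar x$ is the only local minimizer. Otherwise $\bar x$ is not a local minimizer. Any local minimizer therefore decides the Max-Cut instance. All numerators and denominators used are polynomially bounded. □

### Proof of Theorem 4(b)

We reduce from the following problem, which is CLS-complete (Fearnley et al. 2024). Given a rational quadratic $\Psi$ and $\epsilon\in(0,1)$ in binary, find $x\in[0,1]^\nu$ such that

$$x_i>0\Rightarrow\partial_i\Psi(x)\le\epsilon,\qquad x_i<1\Rightarrow\partial_i\Psi(x)\ge-\epsilon.\tag{15}$$

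First we show that a large response vector can simulate offsets and bounds approximately.

**Lemma 4** *Let $G(\xi)=q(\xi)-\sum_j|e_j^T\xi+b_j|$, with $q$ a strongly convex quadratic. Let $U_i>0$ and $0<\omega<\frac12$, with all data rational. In polynomial time one can build an instance of $\mathrm{LM}(\varphi)$, in variables $(\chi,\xi)$, with the following property. At every local minimizer, $|\chi-1|\le\omega$, and $\xi$ locally minimizes over $\prod_i[0,\chi U_i]$ a copy of $G$ in which each $b_j$ is changed by at most $\omega$.*

*Proof* Add $B\sum_i(|\xi_i|+|\xi_i-\chi U_i|)$ to $G$, where $B$ exceeds $\sum_j\|e_j\|$ plus the maximum of $\|\nabla q\|$ on $\prod_i[0,2U_i]$. For fixed $\chi\in(0,2)$, the added term is a constant plus $2B$ times the $\ell_1$ distance to the box. By monotonicity of $\nabla q$, moving an outside point towards its projection strictly decreases the sum, whatever the $b_j$. So all local minimizers in $\xi$ lie in the box.

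Put the factor $\chi$ on each $b_j$ as well. Represent each term $\pm|e^T\xi+b\chi|$ by

$$\varphi\big(t_\pm\chi+(\beta/c_\pm)(e^T\xi+b\chi)\big).$$

Where (14) applies, this is an affine function plus

$$\pm\beta\,\big|e^T\xi+b\chi+c_\pm t_\pm(\chi-1)/\beta\big| .$$

Since $t_+=0$, the convex terms are represented exactly. Take as loss $\beta q(\xi)+\Lambda(\chi-1)^2$, minus the parts of these affine functions that are linear in $\xi$.

As a function of $\xi$, the objective divided by $\beta$ is $q$ plus a function whose global Lipschitz constant is independent of $\beta$, $\Lambda$ and $\chi$. So all local minimizers obey a bound on $\|\xi\|$ that is independent of these three quantities. Choose $\beta$ so small that every $|(\beta/c_\pm)(e^T\xi+b\chi)|$ is below $a_0/2$ for such $\xi$ and $|\chi|\le2$.

The penalty is Lipschitz in $\chi$, so $|\chi-1|=O(1/\Lambda)$ at local minimizers. Choose $\Lambda$ so large that $|\chi-1|\le\omega$, that (14) applies, and that each $b_j$ moves by at most $\omega$. All these numbers have polynomial bit length.

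Finally, the loss is a strongly convex rational quadratic. Up to a constant it equals $\frac12\|Ax-y\|^2$ with rational $A$ and $y$. To obtain these, take an $LDL^T$ factorization and write each pivot as a sum of polynomially many rational squares, using binary expansion. □

**The construction.** After scaling $\Psi$ and $\epsilon$ down, we may assume that $\Psi_0(x)=\Psi(x)+\frac12\sum_i(x_i-\frac12)^2$ is convex. We imitate each $-\frac12(x_i-\frac12)^2$ by repeated folding, in the spirit of Yarotsky (2017).

Choose $m$, then $\eta\le\frac1{10}$, such that

$$E_j=2^{-m-1}+9(m+1-j)\eta$$

satisfies $E_1\le\epsilon/2$. For each $i$, with the index $i$ suppressed, introduce $u_j,v_j\in[0,4^j]$ for $j=1,\dots,m$. Define

$$a_1=x_i-\tfrac12,\qquad a_{j+1}=u_j+v_j-2^{-j-1},\qquad w_j=a_j-u_j+v_j,$$

$$\Gamma_i=\sum_{j=1}^m\Big[\frac{w_j^2}{2\eta}-5|u_j-v_j+\eta w_j|+(5-2^{-j-1})(u_j+v_j)\Big].$$

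Let $\xi$ collect all these variables and $x\in[0,1]^\nu$. Apply Lemma 4 to

$$G=\Psi_0+\sum_i\Gamma_i+\tfrac\omega2\|\xi\|^2,\qquad \omega\le\min\{\eta^3,\ \eta4^{-m}/2\}.$$

Consider a local minimizer. For each perturbed absolute value, choose a sign $s_j\in\{\pm1\}$ that agrees with its argument. Then

$$s_j(u_j-v_j+\eta w_j)\ge-\omega.\tag{16}$$

Replacing each absolute value by $s_j$ times its argument gives a smooth majorant that is tight at $\xi$. So $\xi$ satisfies the first-order conditions of this majorant on the box.

Put $\mu_j=w_j/\eta-5\eta s_j$ and $\mu_{m+1}=0$. The partial derivatives of the majorant in $u_j$ and $v_j$ are

$$-\mu_j+5(1-s_j)+g_u\qquad\text{and}\qquad\mu_j+5(1+s_j)+g_v,$$

where $g_u=\mu_{j+1}-2^{-j-1}+\omega u_j$ and $g_v=\mu_{j+1}-2^{-j-1}+\omega v_j$.

Let $[a]_j$ be the projection of $a$ onto $[-2^{-j},2^{-j}]$. We claim that

$$|\mu_j+[a_j]_j|\le E_j\qquad(j=1,\dots,m+1).\tag{17}$$

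**Verification of (17).** The claim is trivial for $j=m+1$. Assume it for $j+1$. Since $[a_{j+1}]_{j+1}+2^{-j-1}=[u_j+v_j]_j$, both $g_u$ and $g_v$ lie within $E_{j+1}+\eta$ of $-[u_j+v_j]_j$. In particular, both lie in $[-1,1]$.

Swapping $u_j$ with $v_j$ and negating $a_j,w_j,\mu_j,s_j$ preserves the relations above. So we may assume $s_j=1$.

Suppose $v_j>0$. Its derivative is then nonpositive, so $\mu_j\le-9$. The derivative in $u_j$ is then positive, so $u_j=0$. Also $w_j=\eta(\mu_j+5\eta)\le-8\eta$. This contradicts (16), so $v_j=0$. Two cases remain.

- If $u_j=0$, then (16) gives $\mu_j\ge-\omega/\eta^2-5\eta\ge-6\eta$. The condition in $u_j$ gives $\mu_j\le g_u\le E_{j+1}+\eta$. Hence $|a_j|=|w_j|\le2\eta$, and (17) follows.
- If $u_j>0$, then $\mu_j\ge g_u\ge-1$, so $u_j=a_j-w_j\le|a_j|+\eta$. Since $|a_j|\le\chi4^j/2$, the upper bound on $u_j$ is inactive. Hence $\mu_j=g_u$ and $|a_j-u_j|=|w_j|\le2\eta$, and (17) follows.

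**Conclusion.** The derivative of the majorant in $x_i$ is $\partial_i\Psi(x)+a_1+\mu_1+\omega x_i$. Since $x_i\in[0,1+\omega]$, (17) shows that it differs from $\partial_i\Psi(x)$ by at most $\epsilon/2+3\omega$. The first-order conditions hold on $[0,\chi]^\nu$. So for a sufficiently small $\omega$ of polynomial bit length, $x/\chi$ satisfies (15). □
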